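# $\ell_0$ Factor Analysis: A Uniqueness Theory via Even Holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\ell_0$ Factor Analysis, a sample covariance matrix is fitted by the sum of a low-rank matrix and a sparse noise covariance matrix. We ask whether the sparsity pattern of a proximal stationary point determines the point. The pattern always determines the fitted covariance matrix and the communalities. For the remaining entries, the answer depends on the parity of the chordless cycles of the pattern. Among graphs with no induced pyramid, which include all triangle-free, claw-free and perfect graphs, uniqueness holds for all data if and only if there is no chordless cycle of even length. In any graph, such a cycle produces, for suitable data, a segment of global minimizers on which the number of factors varies.

## I. Introduction

Factor Analysis (FA) explains the covariance matrix of a random vector in $\mathbb R^p$ by a decomposition $\Sigma=L+S$. The rank of $L\succeq0$ is the number of hidden factors, the diagonal entries of $L$ are the *communalities*, and $S\succeq 0$ is the noise covariance matrix. Classically $S$ is diagonal. Wang, Zhu and Liu [1] instead penalize the number of its nonzero entries, and they describe solutions through *proximal stationary* (P-stationary) points.

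Their objective selects a sparsity pattern and then a decomposition with that pattern. *Does the pattern determine the decomposition?* This would follow from the joint strict convexity asserted in [1, Prop. 1], but that assertion is incorrect (Remark 1).

Minimum trace decompositions are known to be unique for diagonal noise [2], [3], and block-diagonal noise is treated in [4]. For general patterns, the recovery theory of [5] requires incoherence of the data, while the recent work [6] uses a quantity that is defined even without uniqueness.

Our question leads to a matrix equation of the type that defines the Strong Arnold Property, whose link to uniqueness in semidefinite programming is explained in [7]. Lin [8] gives sufficient conditions for that property by zero forcing. A related nondegeneracy argument gives uniqueness for the Lovász theta program of an odd cycle [9]. In matrix completion, the dividing class is usually that of chordal graphs, see e.g. [10]. We know of no earlier characterization involving even holes.

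We prove the following.

- The communalities are unique for every pattern.
- The whole decomposition is unique if the pattern has no even hole and no pyramid. This class contains the chordal graphs and the odd cycles, and it has unbounded treewidth even without 4-cliques [11].
- An even hole destroys uniqueness for suitable data, even among global minimizers.

Patterns with a pyramid but no even hole are not settled in general. Proposition 1 gives a partial result for them.

### A. Organization

Section II states the problem and treats the communalities. Section III proves the uniqueness theorem. Section IV constructs nonunique global minimizers, and Section V concludes. Three graph lemmas are proved in the Appendix.

### B. Notation

We write $\langle X,Y\rangle=\operatorname{tr}(XY^\top)$. Graphs are finite and simple, and containment always means containment as an induced subgraph. A vertex is *complete* to a set if it is adjacent to all its members. A *hole* is a chordless cycle of length at least four.

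Each of the following graphs has no edges other than those described.

- A *theta* consists of two nonadjacent vertices joined by three internally disjoint paths.
- A *prism* consists of two disjoint triangles joined by three disjoint paths.
- A *pyramid* consists of a triangle and a further vertex, the apex, joined to the three vertices of the triangle by paths that meet only at the apex. At most one of the paths has length one.

Every theta and every prism contains an even hole.

For a vertex $w$, let $N(w)$ be its neighborhood. Let $A_w$ be the set of vertices outside $N(w)\cup\{w\}$, and let $B_w$ be the set of vertices of $N(w)$ with a neighbor in $A_w$.

## II. Problem Formulation and Uniqueness of the Communalities

Given $\check\Sigma\succ0$ and $C,\mu>0$, the problem of [1] is
$$\min_{L\succeq0,\ S\succeq0,\ L+S\succ0}\ f(L,S)+C\|S\|_0, \tag{1}$$
where, with $\Sigma=L+S$,
$$f(L,S)=\operatorname{tr}L+\mu\left[\operatorname{tr}(\check\Sigma^{-1}\Sigma)-\log\det(\check\Sigma^{-1}\Sigma)-p\right].$$
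The function $f$ is convex, and it is nonnegative on the feasible set. With $\Xi=\mu(\check\Sigma^{-1}-\Sigma^{-1})$, its partial gradients are $I+\Xi$ and $\Xi$.

**Definition 1.** A feasible pair $(L,S)$ is *P-stationary* if there are $\Lambda,\Theta\succeq0$ such that
$$\langle\Lambda,L\rangle=\langle\Theta,S\rangle=0,\qquad \Lambda=I+\Xi,\qquad \xi_{ij}=\theta_{ij}\ \text{ whenever } s_{ij}\ne0. \tag{2}$$

In [1], the last condition reads $S=\operatorname{prox}_{\gamma C\|\cdot\|_0}[S-\gamma(\Xi-\Theta)]$ for some $\gamma>0$. This adds the inequalities $|s_{ij}|>\sqrt{2\gamma C}$ on the support of $S$ and $|\xi_{ij}-\theta_{ij}|\le\sqrt{2C/\gamma}$ off it. Both hold for small $\gamma$, so the definitions agree.

**Definition 2.** The *noise graph* of $(L,S)$ has vertex set $\{i:s_{ii}\neq0\}$ and an edge $ij$ whenever $i\ne j$ and $s_{ij}\ne0$.

Since $S\succeq0$, the noise graph determines the support of $S$.

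*Remark 1.* The function $t\mapsto f(L-tD,S+tD)$ is affine for every symmetric $D$. Hence $f$ is not jointly strictly convex.

**Theorem 1.** *Let $(L,S)$ and $(L',S')$ be P-stationary points of (1) with the same noise graph. Then $L+S=L'+S'$, and $D:=L-L'=S'-S$ has zero diagonal. Moreover, $MD=0$ for a symmetric matrix $M$ that agrees with $I$ on the support of $S$.*

*Proof.* Mark the quantities belonging to $(L',S')$ with primes, and put $\Delta=\Sigma-\Sigma'$. By (2),
$$\langle\Lambda-\Lambda',L-L'\rangle+\langle\Theta-\Theta',S-S'\rangle=\langle\Xi-\Xi',\Delta\rangle=\mu\operatorname{tr}(\Sigma'^{-1}\Delta\Sigma^{-1}\Delta).$$
The right side is positive unless $\Delta=0$. The left side equals
$$-\langle\Lambda,L'\rangle-\langle\Lambda',L\rangle-\langle\Theta,S'\rangle-\langle\Theta',S\rangle\le0 .$$
Hence $\Delta=0$, $\Lambda L=\Lambda L'=0$ and $\Theta S=\Theta S'=0$.

The matrix $M=\Lambda-\Theta$ therefore satisfies $MD=0$, and it agrees with $I$ on the support of $S$ by (2). Since $D$ vanishes off that support, $d_{ii}=(MD)_{ii}=0$. ∎

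## III. Uniqueness Theory

Let $\mathcal G$ be the class of graphs with no even hole and no pyramid. The main result is the following, and its proof occupies the next three subsections.

**Theorem 2.** *For every $G\in\mathcal G$ and all $\check\Sigma,C,\mu$, at most one P-stationary point of (1) has noise graph $G$.*

### A. Stresses and vertex splitting

**Definition 3.** A *stress* on a graph is a nonzero symmetric matrix $D$, indexed by the vertices, with two properties:

1. $d_{xy}=0$ unless $xy$ is an edge;
2. for each vertex $w$, some vector $\kappa^w\in\ker D$ equals $1$ at $w$ and vanishes on $N(w)$.

If the two points in Theorem 1 differ, then $D$ is a stress on their noise graph. Indeed, after restricting both matrices to the vertex set, the columns of $M$ serve as the vectors $\kappa^w$. It thus suffices to show that no graph in $\mathcal G$ has a stress.

**Lemma 1.** *Let $D$ be a stress with $d_{sv}\ne0$. Then there is a walk $s=x_0,y_1,x_1,\dots,y_k,x_k$ with $k\geq1$, along edges on which $D$ is nonzero, such that all $y_i$ lie in $A_v$, and $s,x_k$ are distinct nonadjacent vertices of $B_v$.*

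*Proof.* The matrix $g_{xy}=\kappa^s_x\,d_{xy}\,\kappa^v_y$ has zero row and column sums, and $g_{sv}\ne0$. Regard its nonzero entries as the edges of a bipartite graph between rows and columns.

If the edge $(s,v)$ were a bridge, then the row sums minus the column sums on the side of row $s$ would total $g_{sv}$. So it lies on a cycle $s,y_1,x_1,\dots,y_k,x_k,v$. Since $y_i\ne v$ and $\kappa^v_{y_i}\neq0$, we have $y_i\in A_v$, and so $s,x_k\in B_v$. Finally, $x_k\ne s$ and $\kappa^s_{x_k}\ne0$, so $x_k$ is not adjacent to $s$. ∎

Call a graph *tight* if every $A_w$ is connected or empty.

**Lemma 2.** *If $G\in\mathcal G$ has a stress, then so does a tight graph in $\mathcal G$ with at most as many holes.*

*Proof.* Suppose $A_w$ is disconnected. Let $X$ be one of its components, and put $Y=A_w\setminus X$. Form $G'$ by replacing $w$ with two adjacent vertices $w_X,w_Y$, both complete to $N(w)$. Also join $w_X$ to all of $Y$, and $w_Y$ to all of $X$. Then $A_{w_X}=X$ and $A_{w_Y}=Y$.

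*The class is preserved.* A hole through $w_X$ lies in $X\cup N(w)\cup\{w_X,w_Y\}$. It avoids $w_Y$, which is complete to the rest of this set. The same holds with $X$ and $Y$ exchanged. Thus the only edges at $w_X$ or $w_Y$ that lie in holes go to $N(w)$.

Every edge of a hole or pyramid lies in a hole. Hence each hole or pyramid of $G'$ uses at most one of $w_X,w_Y$, and it becomes a hole or pyramid of $G$ when that vertex is renamed $w$. This map is injective on holes, because a hole through $w_X$ meets $X$ and avoids $Y$, and vice versa.

*The stress is preserved.* Write $\kappa^w=e_w+\alpha_X+\alpha_Y$, where $\alpha_X,\alpha_Y$ are supported on $X,Y$. Since $D\kappa^w=0$, the vectors $D\alpha_X$ and $D\alpha_Y$ are supported on $N(w)$ and sum to $-De_w$. Define the symmetric matrix $D'$ by keeping the entries not involving $w$ and setting
$$d'_{xw_X}=-(D\alpha_X)_x,\qquad d'_{xw_Y}=-(D\alpha_Y)_x\qquad (x\in N(w)).$$
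All other new entries are zero. Merging the two new rows and columns gives $D$, so $D'\ne0$.

For $\beta\in\ker D$, let $\tilde\beta$ agree with $\beta$ on the old vertices and take the value $\beta_w$ at both new ones. Then $\tilde\beta\in\ker D'$, since $\beta^\top D\alpha_X=\beta^\top D\alpha_Y=0$.

The vectors $\kappa^{w_X}=e_{w_X}+\alpha_X$ and $\kappa^{w_Y}=e_{w_Y}+\alpha_Y$ also lie in $\ker D'$, and they have the required zeros. For the other vertices $x$, use
$$\tilde\kappa^x\ \ (x\in N(w)),\qquad \tilde\kappa^x-\kappa^x_w\,\kappa^{w_Y}\ \ (x\in X),\qquad \tilde\kappa^x-\kappa^x_w\,\kappa^{w_X}\ \ (x\in Y).$$
So $D'$ is a stress on $G'$.

*The process terminates.* Let $n_x$ be the number of components of $A_x$. For $x\neq w$, either $A_x$ is unchanged, or $w$ is replaced in it by a vertex with at least the same neighbors. Thus $n_x$ does not increase. Since $n_{w_X}+n_{w_Y}=n_w$, the sum $\sum_x\max(n_x-1,0)$ decreases. Repeating the construction gives a tight graph. ∎

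### B. Holes in tight graphs

In this subsection and the next, $G\in\mathcal G$ is tight. We use two facts throughout.

**(F1)** Two vertices are the neighbors of $w$ on some hole if and only if they are distinct nonadjacent vertices of $B_w$.

**(F2)** If $H$ is a hole and $z\notin H$, then the neighbors of $z$ on $H$ form the empty set, a path, or all of $H$. If they form a path with $k\ge3$ vertices, then replacing its interior by $z$ gives a hole, and so $k$ is odd.

Fact (F1) holds because $A_w$ is connected. Fact (F2) follows from a result of Addario-Berry, Chudnovsky, Havet, Reed and Seymour [12], in the form stated in [13, 3.2]:

> If $G$ has no even hole, $H$ is a hole, $z\notin H$, and $A_z$ is connected or empty, then $z$ has no neighbor on $H$, or is complete to $H$, or its neighbors on $H$ form a path, or it has exactly three neighbors on $H$, two of them adjacent.

In the last case, the neighbors form a path or $H\cup\{z\}$ is a pyramid.

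The next three lemmas are proved in the Appendix. When $a,w,b$ are consecutive on a hole $H$, we write $H[x,y]$ for the subpath of $H-w$ from $x$ to $y$.

**Lemma 3.** *No $B_w$ contains three pairwise nonadjacent vertices.*

**Lemma 4.** *Let $a,w,b$ be consecutive on a hole $H$, and let $z\in B_w\setminus H$ be nonadjacent to $a$. Then there are a vertex $c\in H-\{w,b\}$ and an induced path $Q$, disjoint from $H$, from $z$ to a vertex $x$ (possibly $x=z$), such that:*

1. *$b$ is complete to $Q$, and no vertex of $Q-x$ has a neighbor in $H-\{w,b\}$;*
2. *the neighbors of $x$ in $H-w$ form $H[b,c]$, and $x$ is not complete to $H$;*
3. *$w$, $Q$ and $H[c,a]$ form a hole.*

**Lemma 5.** *Let $a,w,b$ be consecutive on a hole $H$. If $z\notin H$ is adjacent to all three but is not complete to $H$, then the edge $wz$ lies in no hole.*

**Lemma 6.** *Every $B_v$ can be partitioned into two cliques.*

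*Proof.* We show that the complement of the graph induced on $B_v$ has no chordless odd cycle. Lemma 3 excludes length three. Length at least seven would give a 4-hole in $G$. Length five would give a hole $c_1\cdots c_5$ of $G$ inside $B_v$.

In the last case, take a hole $H$ through $c_1,v,c_3$. The edge $vc_2$ lies in a hole by (F1), so $c_2$ is complete to $H$ by Lemma 5. Then $c_4$ and $c_5$ have no neighbor in $H\cap A_v$, since such a neighbor would give a 4-hole with $v$ and $c_2$. Replacing $v$ in $H$ by $c_5,c_4$ gives a hole of length $|H|+1$, which is even. ∎

### C. The parity argument

Assume that $G$ has a hole. Among the vertices lying on holes, choose $v$ with $|A_v|$ minimum. (A similar extremal choice is used for a different purpose in [14].) Partition $B_v$ into cliques $K$ and $K'$.

A hole $H$ through $v$ has exactly one vertex in each of $K$ and $K'$. For $w\in H-v$, let $\pi(H,w)\in\mathbb Z/2$ be the parity of the length of the path of $H$ from $v$ to $w$ that leaves $v$ through $K$. Since $|H|$ is odd, the following hold.

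- Either of the two paths of $H$ from $v$ to $w$ determines $\pi(H,w)$.
- We have $\pi(H,w)=1$ for $w\in K$, and $\pi(H,w)=0$ for $w\in K'$.
- The value of $\pi(H,\cdot)$ alternates along $H-v$.

**Lemma 7.** *Let $H$ be a hole through $v$, and let $w\in H-v$. Let $wz$ be an edge that lies in some hole and has an end in $A_v$. Then some hole $H^*$ through $v$, $w$ and $z$ satisfies $\pi(H^*,w)=\pi(H,w)$.*

*Proof.* We may assume $z\notin H$. Let $a,b$ be the neighbors of $w$ on $H$.

*Case 1: $z$ is nonadjacent to one of $a,b$, say $a$.* Let $Q,x,c$ and the hole $H^*$ be given by Lemma 4. It suffices to show that $v\in H[c,a]$, for then $H$ and $H^*$ share a path from $v$ to $w$.

Suppose not. We have $v\neq b$, because $b$ is adjacent to both $w$ and $z$. So $v$ is an interior vertex of $H[b,c]$, and $x$ is adjacent to $v$ and to both its neighbors on $H$. By Lemma 5, the edge $vx$ lies in no hole.

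The vertex $x$ has a neighbor in $A_v$: this is $w$ if $x=z$, and its predecessor on $Q$ otherwise. Thus $x\in B_v$, and by (F1) it is adjacent to every other vertex of $B_v$.

The vertex $x$ also has a nonneighbor on $H$, which must lie in $A_v$. So the connected set $A_x$ meets $A_v$ and avoids $B_v$, which gives $A_x\subseteq A_v$. The inclusion is strict because $x$ has a neighbor in $A_v$. As $x$ lies on $H^*$, this contradicts the choice of $v$.

*Case 2: $z$ is adjacent to both $a$ and $b$.* Then $v\notin\{a,b\}$, so $w\in A_v$. Let $y$ be the other neighbor of $w$ on a hole through $wz$. It is nonadjacent to $z$. Hence it is not on $H$, and it is not adjacent to both $a$ and $b$, as there is no 4-hole.

Apply Case 1 to the edge $wy$. On the resulting hole, $y$ is a neighbor of $w$ that is nonadjacent to $z$. Either $z$ lies on this hole, or Case 1 applies again. ∎

*Proof of Theorem 2.* Suppose some graph in $\mathcal G$ has a stress $D$, and choose one with the fewest holes. By Lemma 2 we may take it to be tight.

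By Lemma 1 and (F1), every edge on which $D$ is nonzero lies in a hole. Conversely, every vertex on a hole has a nonzero row in $D$. Otherwise, deleting that vertex would leave a stress on a graph with fewer holes.

Choose $v,K,K'$ as above, and choose $s$ with $d_{sv}\ne0$. Take the walk $s=x_0,y_1,\dots,y_k,x_k$ of Lemma 1, and a hole $H$ through $v$ and $s$. Apply Lemma 7 to the $2k$ edges of the walk in turn. Each application changes the hole without changing the value of $\pi$ at the current vertex, and crossing the edge then flips that value.

We end with a hole $H'$ through $v$ and $x_k$ such that $\pi(H',x_k)=\pi(H,s)$. Hence $s$ and $x_k$ lie in the same clique, $K$ or $K'$. But they are distinct and nonadjacent, a contradiction. ∎

### D. Graphs without short holes

The following result allows pyramids.

**Proposition 1.** *If $(L,S)$ and $(L',S')$ are distinct P-stationary points with the same noise graph $G$, then $G$ has a hole of length at most $\operatorname{rank}(L-L')+2$.*

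*Proof.* We use Theorems 1.2 and 2.1 of Eisenbud, Green, Hulek and Popescu [15], whose relevance to matrix completion was shown in [16]. Applied to the clique complex of $G$, they give the following statement:

> Let $k\ge2$, let $G$ have no hole of length at most $k+2$, and let $W\subseteq\mathbb C^{V(G)}$ be a $k$-dimensional subspace with no nonzero vector supported on a clique. Then the monomials $x_ix_j$, with $i,j$ distinct and nonadjacent, span the quadratic forms on $W$.

Take $D$ and $M$ from Theorem 1, restricted to $V(G)$. Write $D=UEU^\top$, where $E$ is symmetric and invertible of size $k=\operatorname{rank}D$. We have $k\geq 2$ because $D$ has zero diagonal.

The complex range $W$ of $D$ lies in $\ker M$. Since $M$ is the identity on each clique, $W$ contains no nonzero vector supported on a clique.

Let $u_i^\top$ be the rows of $U$. If there were no hole of length at most $k+2$, the matrices $u_iu_j^\top+u_ju_i^\top$ for nonadjacent pairs would span all symmetric matrices. Each is orthogonal to $E$, since $d_{ij}=0$. This forces $E=0$, a contradiction. ∎

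## IV. Nonunique Global Minimizers

**Theorem 3.** *Let $G$ be a graph on $\{1,\dots,p\}$ with an even hole. For every sufficiently small $C$, and every $\mu$ sufficiently large in terms of $C$, there is $\check\Sigma\succ0$ for which (1) has a segment of global minimizers on which $\operatorname{rank}L$ is not constant. All its points are P-stationary, with $S\succ0$ and noise graph $G$.*

*If $G$ is itself an even cycle, the same holds for all $\check\Sigma$ in a nonempty open set.*

Fix $S_0\succ0$ with noise graph $G$, and fix a proper coloring of $G$. Put $m_{ij}=1$ if $i$ and $j$ have the same color, and $m_{ij}=0$ otherwise. Then $M\succeq0$, and $M$ agrees with $I$ on the support of $S_0$.

**Lemma 8.** *For small $C$ and then large $\mu$, the following holds. Suppose that the symmetric matrix $S^*$ vanishes wherever $S_0$ does, and that*
$$L^*\succeq0,\qquad ML^*=0,\qquad \operatorname{tr}L^*<p/\mu,\qquad \|L^*+S^*-S_0\|_F<p/\mu. \tag{3}$$
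*Then $S^*\succ0$ has noise graph $G$, and $(L^*,S^*)$ is a P-stationary global minimizer of (1) for*
$$\check\Sigma=\left[(L^*+S^*)^{-1}+(M-I)/\mu\right]^{-1}\succ0. \tag{4}$$

*Proof.* For feasible pairs, $\|L\|_F\le\operatorname{tr}L$. The bracket in $f$ equals $\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $\check\Sigma^{-1}\Sigma$. Hence there is $\delta>0$ with the following property: if $\mu\ge1$, $\|\check\Sigma-S_0\|_F<\delta$ and $f(L,S)<\delta$, then $S$ is nonzero wherever $S_0$ is. Take $C<\delta/(p^2+1)$.

Uniformly over (3), the quantities $S^*-S_0$, $\check\Sigma-S_0$ and $f(L^*,S^*)$ are $O(1/\mu)$. So for large $\mu$, the matrix $S^*\succ0$ has noise graph $G$, the matrix $\check\Sigma\succ0$ is within $\delta$ of $S_0$, and $f(L^*,S^*)<C$. By (4) we have $\Xi=M-I$, so (2) holds with $\Lambda=M$ and $\Theta=0$.

Let $(L,S)$ be feasible, with objective value at most that of $(L^*,S^*)$. Then $f(L,S)<\delta$ and $\|S\|_0<\|S_0\|_0+1$. Thus $S$ has the same support as $S_0$, and convexity gives
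$$f(L,S)-f(L^*,S^*)\ge\langle M,L-L^*\rangle+\langle M-I,S-S^*\rangle=\langle M,L\rangle\ge0 .$$
Hence $(L^*,S^*)$ is a global minimizer. ∎

*Proof of Theorem 3.* Color the even hole alternately with two colors, and give every other vertex its own color. Let $D$ be symmetric, with entries $+1$ and $-1$ alternately on the edges of the hole and zero elsewhere. Then $MD=0$ and $\operatorname{tr}D=0$.

Let $\Pi$ be the orthogonal projector onto $\ker M$. The pair $(L^*,S^*)=(\Pi/\mu,S_0)$ satisfies the hypotheses of Lemma 8. The matrix $L^*$ is positive definite on $\ker M$, which contains the range of the indefinite matrix $D$. Hence there is a largest $t^*>0$ with $L^*-t^*D\succeq0$, and the rank drops at $t^*$. The pairs
$$(L^*-tD,\ S^*+tD),\qquad 0\le t\le t^*,$$
all satisfy the hypotheses of Lemma 8 and give the same $\check\Sigma$. They form the required segment.

Now let $G$ be the cycle on $p$ vertices. Consider the linear map $(L,S)\mapsto L+S$ on the symmetric pairs with $ML=0$ and $S$ supported within the support of $S_0$. Its domain has dimension $\binom{p-1}{2}+2p$.

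A pair in the kernel has $MS=0$. This forces $s_{ii}=0$ and $s_{i,i-1}=-s_{i,i+1}$, so the kernel is spanned by $(-D,D)$. Since $\binom{p-1}2+2p-1=\binom{p+1}2$, the map is onto the symmetric matrices, and therefore open.

The preceding argument applies to every pair in its domain near $(\Pi/\mu,S_0)$. The sums of these pairs fill an open set, and so do the matrices (4). ∎

Combining Theorems 2 and 3 gives the characterization.

**Corollary 1.** *Let $G$ be a graph on $\{1,\dots,p\}$ with no pyramid. Problem (1) has at most one P-stationary point with noise graph $G$, for all $\check\Sigma,C,\mu$, if and only if $G$ has no even hole.*

A pyramid contains a triangle, a claw and an odd hole. The corollary therefore covers all triangle-free, claw-free and perfect graphs.

*Remark 2.* The sample covariance matrix of at least $p$ independent observations from a centered nondegenerate Gaussian law has a positive density on the positive definite cone. So for even $p\geq4$ and the parameters of Theorem 3, nonuniqueness occurs with positive probability. For the even cycle we also have $\operatorname{rank}D=p-2$, so the bound in Proposition 1 is attained.

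*Remark 3.* The ambiguity in the number of factors can be large. Let $p=2k$, and let $G$ be the complete graph with the edges $\{2i-1,2i\}$ removed. Use these pairs as color classes, and put $g_i=(e_{2i-1}-e_{2i})/\sqrt2$. For every $k\times k$ correlation matrix $R$, the pair
$$L=\mu^{-1}\sum_{i,j}r_{ij}\,g_ig_j^\top,\qquad S=S_0+\Pi/\mu-L$$
satisfies the hypotheses of Lemma 8 with the same $\check\Sigma$. A single instance of (1) thus has global minimizers with every number of factors from $1$ to $p/2$.

## V. Conclusion

The sparsity pattern selected by $\ell_0$ FA always determines the fitted covariance matrix and the communalities. For patterns with no pyramid, it determines the entire P-stationary point for all data exactly when it has no even hole. No incoherence or genericity assumption is needed, and the noise covariance matrix may be singular. When an even hole is present, even global optimization may fail to determine the number of factors.

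We conjecture that Corollary 1 holds for all graphs. The proof above does not show this, because (F2), Lemma 3 and Lemma 4 use the absence of pyramids.

## Appendix

*Proof of Lemma 3.* Suppose $y_1,y_2,y_3\in B_w$ are pairwise nonadjacent. Let $X\subseteq A_w$ be a minimal connected set containing a neighbor of each. No vertex of $X$ is adjacent to two of them, since there is no 4-hole. By minimality, every non-cut vertex of $X$ is the only neighbor in $X$ of some $y_i$.

If $X$ is a path, we may assume that its ends are the only neighbors in $X$ of $y_1$ and $y_2$. Then $w,y_1,X,y_2$ form a hole on which the neighbors of $y_3$ violate (F2).

Otherwise $X$ has at least three non-cut vertices, so each $y_i$ has a unique neighbor $x_i$ in $X$. Let $P$ be an induced path of $X$ from $x_1$ to $x_2$. It avoids $x_3$, since otherwise $X=P$. Let $Q$ be a shortest path of $X$ from $x_3$ to a vertex $z$ with a neighbor on $P$.

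By minimality, $X=P\cup Q$, and $z$ has either one neighbor or two adjacent neighbors on $P$. Then $X\cup\{w,y_1,y_2,y_3\}$ is a theta or a pyramid, a contradiction. ∎

*Proof of Lemma 4.* By Lemma 3, $z$ is adjacent to $b$. By (F1), some hole $H'$ passes through $a,w,z$, and it avoids $b$.

Traverse $H'-w$ from $z$ toward $a$. Let $x$ be the first vertex with a neighbor in $H-\{w,b\}$, and let $Q$ be the part traversed. Then $Q$ is disjoint from $H$, and $z$ is the only neighbor of $w$ on $Q$. Since $b$ is nonadjacent to $a$, (F2) shows that the neighbors of $b$ on $H'$ form a path $w,z,\dots,y$, possibly with $y=z$.

Suppose $y$ comes strictly before $x$. If $y\ne z$, then $y$ and the two neighbors of $b$ on $H$ are pairwise nonadjacent vertices of $B_b$, contrary to Lemma 3. So $y=z$. By (F2), the neighbors of $x$ on $H$ then form a path in $H-\{w,b\}$.

- If this path has one vertex, $H\cup Q$ is a pyramid.
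- If it has two vertices, $H\cup Q$ is a prism.
- If it has more, deleting its interior from $H\cup Q$ leaves a pyramid with apex $x$.

All three are impossible, so $b$ is complete to $Q$. This proves the first assertion.

The vertex $x$ is nonadjacent to $a$ if $x=z$, and to $w$ otherwise. By (F2), its neighbors in $H-w$ therefore form a path $H[b,c]$ with $c\ne b$. The cycle formed by $w$, $Q$ and $H[c,a]$ is chordless. It has at least four vertices, since $c\neq a$ when $x=z$. ∎

*Proof of Lemma 5.* Suppose $wz$ lies in a hole, so that $w\in B_z$ and $z\in B_w$. Let $a',b'$ be the ends of the path of neighbors of $z$ on $H$. Let $H_1$ be the hole obtained by replacing its interior with $z$. By Lemma 3 applied to $B_z$, the vertex $w$ is adjacent to $a'$ or $b'$. By symmetry, assume $a'=a$.

*Case 1: $b'\ne b$.* Let $P$ be the path $w,b,\dots,b'$ of $H$, of length $m\geq2$. Apply Lemma 4 to $H_1$, its consecutive vertices $b',z,a$, and the vertex $w$. We obtain a path $Q$ starting at $w$, to which $a$ is complete, and a hole $H_2$ formed by $z$, $Q$ and a subpath of $H_1$ ending at $b'$.

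Each vertex of $Q-w$ is adjacent to $a$ and not to $z$. It has no neighbor in $P-w$, since that would give a 4-hole with $a$ and $z$. So replacing the path $w,z,b'$ of $H_2$ by $P$ gives a hole $H_3$. Now
$$|H|-|H_1|=m-1,\qquad |H_3|-|H_2|=m-2,$$
so one of these four holes is even, a contradiction.

*Case 2: $b'=b$.* Let $y$ be the other neighbor of $w$ on a hole through $wz$. It is nonadjacent to $z$, so it is not on $H$ and is not adjacent to both $a$ and $b$. By symmetry, assume it is nonadjacent to $b$.

Apply Lemma 4 to $H$ and $y$, with $a$ and $b$ exchanged. We obtain a path $Q$ from $y$ to some $x$, to which $a$ is complete, and a hole $H_2$ formed by $w$, $Q$ and $H[c,b]$. Let $y'$ be the neighbor of $y$ on $H_2-w$. We claim that $c\ne b$ and that $a$ is adjacent to $y'$.

- If $x\ne y$, then $y'\in Q$. Also $x$ is nonadjacent to $b$, since otherwise $w,a,x,b$ form a 4-hole.
- If $x=y$, then $c\ne b$. The vertex $y$ has $j\ge2$ neighbors on $H_1$ and $j+1$ on $H$. By (F2), $j=2$, so $y'=c$ is adjacent to $a$.

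Since $c\ne b$, the hole $H_2$ contains both neighbors of $b$ on $H$. By (F2), the neighbors of $z$ on $H_2$ are exactly $w$ and $b$.

Apply Lemma 4 to $H_2$, its consecutive vertices $y,w,b$, and the vertex $z$. We obtain a path $Q'$ from $z$ to some $x'\ne z$, to which $b$ is complete, and a hole $H_3$. The vertex $x'$ is nonadjacent to $y$, since otherwise $w,y,x',b$ form a 4-hole. Thus $H_3$ contains consecutive vertices $y',y,w,z,z'$ with $z'\in Q'$.

The common neighbors of $a$ and $b$ form a clique, so the only ones on $H_3$ are $w$ and $z$. The neighbors of $b$ on $H_3$ form a path beginning $w,z,z'$. Replacing its interior by $b$ gives a hole $H_4$.

The vertex $a$ has $k\ge4$ neighbors on $H_3$ and $k-1$ on $H_4$, and it is complete to neither hole. By (F2), both numbers are odd, a contradiction. ∎

## References

[1] L. Wang, B. Zhu, and W. Liu, "$\ell_0$ factor analysis: A P-stationary point theory," arXiv:2409.01888, 2024.

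[2] J. M. F. ten Berge, T. A. B. Snijders, and F. E. Zegers, "Computational aspects of the greatest lower bound to the reliability and constrained minimum trace factor analysis," *Psychometrika*, vol. 46, 1981.

[3] G. Della Riccia and A. Shapiro, "Minimum rank and minimum trace of covariance matrices," *Psychometrika*, vol. 47, 1982.

[4] J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

[5] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optim.*, vol. 21, 2011.

[6] M. Farnè, "Structural latent dimension under declared links: margins, tangent cones and detection limits," arXiv:2611.19322, 2026.

[7] M. Laurent and A. Varvitsiotis, "Positive semidefinite matrix completion, universal rigidity and the Strong Arnold Property," *Linear Algebra Appl.*, vol. 452, 2014.

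[8] J. C.-H. Lin, "Using a new zero forcing process to guarantee the Strong Arnold Property," arXiv:1601.01341, 2016.

[9] K. Bharti et al., "Robust self-testing of quantum systems via noncontextuality inequalities," *Phys. Rev. Lett.*, vol. 122, 2019.

[10] S. Tanigawa, "Singularity degree of the positive semidefinite matrix completion problem," *SIAM J. Optim.*, vol. 27, 2017.

[11] N. L. D. Sintiari and N. Trotignon, "(Theta, triangle)-free and (even hole, $K_4$)-free graphs. Part 1: Layered wheels," *J. Graph Theory*, vol. 97, 2021.

[12] L. Addario-Berry, M. Chudnovsky, F. Havet, B. Reed, and P. Seymour, "Bisimplicial vertices in even-hole-free graphs," *J. Combin. Theory Ser. B*, vol. 98, 2008.

[13] M. Chudnovsky and P. Seymour, "Even-hole-free graphs still have bisimplicial vertices," *J. Combin. Theory Ser. B*, vol. 161, 2023. Numbering as in arXiv:1909.10967.

[14] D. A. Hoang, "Maximum independent set in even-hole-free graphs in polynomial time," arXiv:2612.42143.

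[15] D. Eisenbud, M. Green, K. Hulek, and S. Popescu, "Restricting linear syzygies: algebra and geometry," *Compos. Math.*, vol. 141, 2005. Numbering as in arXiv:math/0404516.

[16] G. Blekherman, R. Sinn, and M. Velasco, "Do sums of squares dream of free resolutions?" *SIAM J. Appl. Algebra Geom.*, vol. 1, 2017.
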